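\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\alg}{\texttt{Knockout}}
\newcommand{\reg}{\mathfrak{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\tl}{\widetilde{\ell}}
\newcommand{\bN}{\bar{N}}

\title{Model-Free Learning in Imperfect Information Games\\
with the Memory of One Pure Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much memory does it take to learn an imperfect information game from bandit
feedback? Existing algorithms with $\sqrt T$ regret store a number for each of the
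$XA$ pairs of an information set and an action. A pure policy reaches only $W$
information sets, and $W$ can be smaller than $XA$ by a factor of order $A^H$, where
$H$ is the horizon. We give \alg, a model-free algorithm that, for every fixed $H$,
attains the minimax regret $\tO(\sqrt{XAT})$ with high probability using $\tO(W)$
bits. The guarantee holds for every sequence of games and opponents fixed in advance.
On every tree, $\Omega(W/H)$ bits are necessary for any sublinear regret. With a single
information set, we obtain regret $\tO(\sqrt{AT})$ for adversarial bandits in
\emph{polylogarithmic} memory; the best earlier bound that we know is $\tO(AT^{2/3})$.
We also locate the limits of this saving. Adaptive opponents can force linear memory,
and learning an equilibrium to constant accuracy takes $\widetilde\Theta(WW')$ bits in
the worst case, where $W'$ is the opponent's counterpart of $W$.
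\end{abstract}

\section{Introduction}

We consider a player who learns an imperfect information game (IIG) with perfect recall
by playing it for $T$ episodes of $H$ steps. The player has $X$ information sets, with
at most $A$ actions each, and sees only its own trajectory. \citet{kozuno2021} showed
that such a player needs no model of the game. Their algorithm, \texttt{IXOMD}, has
$\sqrt T$ regret even when the game changes between episodes, and it updates its policy
only along the trajectory. It does, however, keep a table with up to $XA$ entries.
Tables of this kind are a main obstacle in large games \citep{bowling2015}.

The object to be learned is much smaller than the table. A pure policy needs to
prescribe actions only where its own earlier actions can lead. Let $W$ be the largest
number of information sets that one pure policy can reach. With $m\ge2$ observations
and $A$ actions per step, $XA$ is of order $(mA)^H$, while $W\le 2m^H$. We ask whether a
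player can learn at the optimal rate with little more memory than it needs to write down
the answer.

\paragraph{Tabular learning}
\texttt{IXOMD} has regret $\tO(X\sqrt{AT})$, and its authors conjectured that
$\tO(\sqrt{XAT})$ is the optimal order. \citet{bai2022} proved this when the tree of
information sets is known, and \citet{fiegel2023} removed that requirement. Two recent
preprints study the minimax rates on unknown trees further \citep{unknownA,unknownB}.
This line of work reduces the number of episodes. To our knowledge, every algorithm with
$\sqrt T$ regret in this setting needs space linear in the size of the tree.

\paragraph{Small memory, known game}
For solving a given game, decomposition into subgames \citep{burch2014} and pruning
\citep{brown2016} reduce the space. The saving depends on the public structure of the
game or on its payoffs, and these methods do not address bandit feedback.

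\paragraph{Small memory, one decision}
Stochastic bandits can be learned with a constant number of words \citep{liau2018}.
Adversarial losses are harder, because an action that looks bad for a long time may be
the best one overall. With full feedback, the work of \citet{srinivas2022} and
\citet{pengzhang2023} led to the algorithm of \citet{pengrubinstein2023}. It has regret
$\tO(\sqrt{AT})$ in polylogarithmic memory against an oblivious adversary. It keeps a
small pool of actions and observes all their losses in every round. With bandit
feedback, observing the pool costs regret. \citet{xuzhao2021} obtain
$\tO(A^{1/4}T^{3/4})$ with about $\sqrt A$ words. In polylogarithmic memory,
\citet{braverman2026} obtain $\tO(AT^{2/3})$. They reach the optimal rate with two
observations per round, or when the losses of the best action come in random order.

A game adds a second difficulty. There are exponentially many pure policies, so they
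cannot be treated as arms. The value of an action is known only after the subtree below
it has been learned, and that work is lost whenever the action is forgotten.

\paragraph{Our approach}
We design a weak learner and boost it. Given a baseline sequence of policies, the weak
learner tries random actions on dyadic time intervals. The trials compete in a knockout
tournament, scored by their peak gain over the baseline, and only logarithmically many
competitors are alive at once. If the baseline has large regret, then the best action
would do well from many starting times. It cannot win the tournament from most of these,
so its rivals must have large scores. Large scores are gains that a tracking algorithm
can collect. Hence one stage removes an inverse polylogarithmic fraction of the regret,
whether or not the best action is ever identified. The same gains pay for observing the
competitors, which is what keeps the rate at $\sqrt T$.

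Several ingredients come from earlier work. Asking what would happen if the best action
were inserted at a given time is an idea of \citet{pengzhang2023}.
\citet{pengrubinstein2023} combine a pool with interval regret and use several time
scales. Our tracking algorithm is fixed share \citep{herbster1998} with implicit
exploration, as in \citet{neu2015}. Spending past gains on exploration is familiar from
conservative bandits \citep{wu2016} and streaming best-arm identification
\citep{assadi2020}. The tournament argument and its use with bandit feedback and with
learners as competitors are, to our knowledge, new.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Algorithm & Problem & Adversary & Regret & Space\\
\midrule
\citet{pengrubinstein2023} & full feedback & oblivious & $\sqrt{AT}$ & $1$\\
\citet{xuzhao2021} & bandit & oblivious & $A^{1/4}T^{3/4}$ & $\sqrt A$\\
\citet{braverman2026} & bandit & oblivious & $AT^{2/3}$ & $1$\\
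\alg{} (this paper) & bandit & oblivious & $\sqrt{AT}$ & $1$\\
\midrule
\citet{kozuno2021} & IIG & adaptive & $X\sqrt{AT}$ & $XA$\\
\citet{bai2022,fiegel2023} & IIG & adaptive & $\sqrt{XAT}$ & $XA$\\
\alg{} (this paper) & IIG & oblivious & $\sqrt{XAT}$ & $W$\\
\bottomrule
\end{tabular}
\caption{Regret and space for a fixed horizon, up to polylogarithmic factors. For \alg,
the exponent of the logarithm is linear in $H$.}
\label{tab:comparison}
\end{table}

Table~\ref{tab:comparison} compares the bounds. Our contributions are as follows.
\begin{itemize}
\item For every fixed horizon, \alg{} has regret $\tO(\sqrt{XAT})$ and uses $\tO(W)$
bits (Theorem~\ref{thm:main}). It updates only along the trajectory, in polylogarithmic
time per episode.
\item On every tree and at every depth, the memory needed for sublinear regret is $W$
up to polylogarithmic factors (Theorems~\ref{thm:lower}(a) and~\ref{thm:other}(a)).
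\item Against adaptive opponents, linear space is necessary on some trees. For learning
an equilibrium, the worst-case space is of order $WW'$
(Theorems~\ref{thm:lower}(b,c) and~\ref{thm:other}(b)).
\end{itemize}

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $z^+=\max(z,0)$. Constants hidden in $O(\cdot)$ are
absolute.

\paragraph{Tree of information sets}
Under perfect recall, the information sets of the player form a forest of depth $H$.
Each information set $x$ has between $2$ and $A$ actions. A pair $(x,a)$ of depth $H$ is
\emph{terminal}. Every other pair has a nonempty set $\mathcal C(x,a)$ of possible next
information sets. Let $N(x,a)$ be the number of terminal pairs at or below $(x,a)$, and
put
\[
N(x)=\sum_a N(x,a),\qquad W(x)=1+\max_a\sum_{x'\in\mathcal C(x,a)}W(x').
\]
Let $N$ and $W$ be the sums of $N(x)$ and $W(x)$ over the initial information sets. Then
$W\le X\le N\le XA$ and $H\le\log_2N$.

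\paragraph{Learning procedure}
An \emph{environment} specifies the initial information set, the successor of each
nonterminal pair, and a loss in $[0,1]$ for each terminal pair. In episode $t$ the player
follows a possibly randomized policy $\mu_t$ in the $t$-th environment. It observes its
trajectory and its loss. We write $\ell_t(\mu)$ for the expected loss of a policy $\mu$
in that environment. The regret after $u$ episodes is
\[
\reg^u=\sum_{t=1}^u\ell_t(\mu_t)-\min_\mu\sum_{t=1}^u\ell_t(\mu).
\]
Unless stated otherwise, the adversary is \emph{oblivious}: the environments are
arbitrary but fixed in advance.

\begin{remark}
This covers any fixed sequence of partially observable Markov games and opponent
policies in the model of \citet{kozuno2021}. Take one minus the average reward as the
loss, and condition on the coins of chance and of the opponent. By the Azuma--Hoeffding
inequality, the regret in expected returns is at most
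$H(\reg^T+O(\sqrt{T\log(1/\delta)}))$ with probability $1-\delta$.
\end{remark}

\paragraph{Memory}
We count every bit that the player stores. Fresh random bits are free but cannot be read
twice. The tree is a read-only input. In particular, the player can query $N(x,a)$ and
draw $a$ with probability $N(x,a)/N(x)$. It knows nothing about the environments.

A \emph{learner} is a procedure whose memory determines a current policy. To
\emph{train} it is to play that policy and let it update its memory. To \emph{consult}
it is to play that policy and leave its memory unchanged. Throughout,
$\delta\in(0,1/16]$ and
\[
L=\lceil\log_2(2NT/\delta)\rceil .
\]

\section{The \alg{} Algorithm}

\subsection{Reduction to one information set}\label{sec:reduction}

We build learners from the leaves upward. The learner for a terminal pair $(x,a)$ plays
$a$. The learner for any other pair plays $a$, keeps one learner for each
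$x'\in\mathcal C(x,a)$, and hands the episode to the one that is reached. The initial
information sets are handled in the same way.

It remains to build the learner at an information set $x$ from the learners for the pairs
$(x,a)$, which we call \emph{$a$-learners}. Write $\bN=N(x)$, $N_a=N(x,a)$ and
$p_a=N_a/\bN$. A \emph{round} is an episode in which the learner at $x$ is trained. We
assume that, for some $C\ge1$, every $a$-learner satisfies
\begin{equation}\label{eq:hyp}
\Pr\big(\reg^u\le C\sqrt{N_au}\ \text{ for all }u\le T\big)\ge 15/16
\end{equation}
on every fixed sequence of environments.

The learner at $x$ restarts in epochs of $1,2,4,\dots$ rounds. We describe an epoch of
length $n\le T$, with rounds numbered by $[n]$. A \emph{dyadic interval} is a set
$\{i\tau+1,\dots,(i+1)\tau\}\subseteq[n]$, where $i$ is an integer and $\tau$ is a power
of two. There are at most $L$ possible lengths.

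\subsection{One stage: trials, tournaments and the master}

A \emph{stage} can consult a baseline policy $b_t$ in each round, and it produces a new
policy $b'_t$. It has a rate $q\ge\bN/n$. For a large absolute constant $c_0$, set
\[
\kappa=c_0CL^2,\qquad \rho=\kappa\sqrt{\bN n/q},\qquad
\sigma=\rho/n,\qquad k_a=p_a\rho .
\]
Here $\rho$ is the regret that the stage can tolerate, $\sigma$ is its share per round,
and $k_a$ is the share of action $a$. Note that $\max(1,\sigma)\le\rho/\bN\le k_a\le\rho$.

The stage has $L^2$ \emph{slots}, each holding at most one candidate. They are indexed by
pairs $(\tau,\tau')$ of dyadic lengths with $\tau\le\tau'$, and surplus slots stay empty.
Every round receives an independent random \emph{label}, which says who plays. The stage
owns a baseline label of probability $q$, one label of probability $q$ per slot, and a
master label of probability $16L^2q$. On the baseline label it consults $b_t$.

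\paragraph{Trials}
Just before each dyadic interval $J$, draw an action $a$ from $p$. Let $\tau=|J|$. If
$\tau\ge k_a$, the \emph{candidate} $g=(J,a)$ enters slot $(\tau,\tau)$ with a new
$a$-learner. During $J$, when the label of its slot comes up, it is trained with
probability
\[
w_g=\min(1,\sigma\tau/k_a).
\]
If it continues after $J$, it replaces its learner by a second new $a$-learner. That one
is trained whenever the label of its current slot comes up. So its probability $r_t$ of
being trained is $qw_g$ during $J$ and $q$ afterwards. With $y_t$ the observed loss, it
keeps an estimate of its gain over the baseline:
\[
\hG_g(v)=\sum_{t=\min J}^v\left(
\frac{\I\{\text{baseline label at }t\}}{q}\,y_t
-\frac{\I\{g\text{ is trained at }t\}}{r_t}\,y_t-\sigma\right).
\]
The candidate \emph{stops} for good once $\hG_g<-24Lk_a$. It is \emph{admitted} if it has
not stopped by the end of $J$ and $\hG_g(\max J)\ge4k_a$. Otherwise it is erased. The
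\emph{score} of an admitted candidate is the largest value that $\hG_g$ has taken from
round $\max J$ on. A stopped candidate keeps its score. When a slot's label comes up and
no candidate is trained, the stage consults $b_t$.

\paragraph{Tournaments}
There is one tournament for each trial length $\tau$. The winner of an interval of length
$\tau$ is its admitted candidate, if there is one. Let $I$ be a longer dyadic interval.
The winner of its left half runs in slot $(\tau,|I|)$ during its right half. At the end of
$I$, the winners of the two halves compare their current scores. The larger score wins
$I$, with ties going to the left, and the loser is erased. A candidate with no rival wins.
Let $S_{\tau,I}$ be the score of the winner at the end of $I$, or $0$ if there is no
winner.

\paragraph{The master}
The master has $L^2+1$ experts, namely the baseline and the slots. The policy of a slot is
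that of its candidate, or $b_t$ if the slot is empty or the candidate has stopped. The
output $b'_t$ is the mixture of the experts with weights $P_t$, where $P_1$ is uniform. On
the master label, the stage draws an expert from $P_t$ and consults it. With $r=16L^2q$
and $\eta=\sqrt{\bN/(qn)}\le1$, the update is
\[
\tl_{t,i}=\frac{\I\{\text{master label at $t$, and $i$ is drawn}\}}{r(P_{t,i}+\eta)}\,y_t,
\qquad
P_{t+1,i}=\Big(1-\frac1n\Big)
\frac{P_{t,i}e^{-\eta r\tl_{t,i}}}{\sum_jP_{t,j}e^{-\eta r\tl_{t,j}}}
+\frac1{n(L^2+1)}.
\]

\subsection{Chaining the stages}

Let $K=192L^4$ and $q_*=1/(36L^2K)$. For each rate $q\in\{q_*,q_*/2,q_*/4,\dots\}$ with
$q\ge\bN/n$, we create a \emph{group} of $K$ stages. We order all stages by increasing
rate. The baseline of the first stage always plays the first action. The baseline of each
later stage is the output of the stage before it. All stages run at the same time.

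Their labels have total probability at most $2q_*K(17L^2+1)\le1$. With the remaining
probability, the learner consults the output of the last stage. If $q_*<\bN/n$, there are
no stages and it plays a fixed policy.

Consulting changes no memory. Therefore, once the labels are fixed, \emph{no stage depends
on the coins of a later stage}.

\subsection{Space and time complexities}\label{sec:space}

The learner at $x$ has at most $L\cdot K\cdot L^2=O(L^7)$ slots. Each holds $O(1)$ numbers
and one $a$-learner. It is enough to store numbers with $O(L)$ bits
(Appendix~\ref{app:conc}). Its memory $M(x)$ therefore satisfies
\[
M(x)\le O(L^7)\Big(L+\max_a\sum_{x'\in\mathcal C(x,a)}M(x')\Big).
\]
Comparing with the recursion for $W(x)$ gives a total of $(cL^7)^HLW$ bits, for an
absolute constant $c$.

In an episode, at most one learner is trained at each visited information set, and nothing
is updated elsewhere. We create learners when they are first reached, and charge the cost
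of erasing them to their creation. The amortized cost per episode is then
$H\operatorname{poly}(L)$ operations and tree queries.

\section{Theoretical Analysis of \alg}

\begin{theorem}[regret and memory of \alg]\label{thm:main}
There is an absolute constant $c$ such that, on every tree, \alg{} uses at most
$(cL^7)^HLW$ bits. For every fixed sequence of environments, with probability at least
$1-\delta$,
\[
\reg^u\le(cL^9)^H\sqrt{Nu}\qquad\text{for all }u\le T .
\]
In particular, for $A$-armed adversarial bandits it has regret $O(L^9\sqrt{AT})$ and uses
$O(L^8)$ bits.
\end{theorem}

\begin{remark}
For $T\ge N$, the order $\sqrt{NT}$ cannot be improved in the worst case, even with
unlimited memory \citep{auer2002,bai2022}. The factors $L^{O(H)}$ are polylogarithmic for
fixed $H$. They are $N^{o(1)}$ when $H=o(\log N/\log\log N)$ and $T/\delta$ is polynomial
in $N$.
\end{remark}

The next two theorems show that the memory is nearly optimal and that the restriction to
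oblivious adversaries is needed. In self-play we control both players of a fixed zero-sum
game, and the returned policies must be stored in memory. We write $W'$ and $N'$ for the
parameters of the second player's tree. The proofs are in Appendices~\ref{app:lower}
and~\ref{app:other}.

\begin{theorem}[lower bounds]\label{thm:lower}
Consider any algorithm with $M$ bits of memory.
\begin{enumerate}
\item[(a)] On every tree, if $M<W/(6H)$, some oblivious adversary forces
$\E\reg^T\ge T/4$.
\item[(b)] For every multiple $m$ of $8$, there is a tree with $H=2$, $W=m+1$ and $N=2m^2$
such that, if $M\le N/128$, an adversary who sees past actions forces $\E\reg^T\ge T/8$
for all multiples $T$ of $m/8$.
\item[(c)] For all $W,W'\ge3$, there is a pair of trees with these parameters, with $H=2$
and $N=2(W-1)(W'-1)$, on which self-play with expected exploitability gap at most $1/16$
in every game requires $M\ge(W-1)(W'-1)/6$.
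\end{enumerate}
\end{theorem}

\begin{theorem}[matching upper bounds at every depth]\label{thm:other}
Let $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Take $\delta=1/(16T)$ in the definition of $L$. There is a learner with
$O(L^8W)$ bits and $\E\reg^T\le2H\varepsilon T+W(cL^{18}A/\varepsilon^2)^H$.
\item[(b)] Self-play finds an $\varepsilon$-Nash equilibrium with probability $1-\delta$,
using polynomially many episodes and
$WW'\varepsilon^{-2}\operatorname{polylog}(NN'/(\varepsilon\delta))$ bits.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

The theorem follows by induction from a bound for one epoch.

\begin{proposition}\label{prop:epoch}
Under \eqref{eq:hyp}, with probability at least $1-\delta/(NT)$, the regret of the learner
at $x$ on every prefix of an epoch of length $n$ is $O(CL^9\sqrt{\bN n})$.
\end{proposition}

We first place all possible candidates on one probability space. In each stage, give every
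pair $g=(J,a)$ with $|J|\ge k_a$ its own independent coins. Imagine that it runs from
$\min J$ to $n$, whether or not it is drawn, stopped or beaten. This is well defined
because its slot is determined in advance. In a round $t>\max J$, the slot is $(|J|,|I|)$,
where $I$ is the smallest dyadic interval containing $J$ and $t$. The estimate $\hG_g$ uses
the losses that $g$ would have observed. A real candidate agrees with this process for as
long as it runs. Let $\pi^g_t$ be its policy, and let
\[
G_g(v)=\sum_{t=\min J}^v\big(\ell_t(b_t)-\ell_t(\pi^g_t)\big)
\]
be its true gain.

Call $g$ \emph{sound} if both its learners satisfy the regret bound in \eqref{eq:hyp} on
the rounds where they are trained. Those rounds depend only on the labels and on the coins
of bias $w_g$. Thus, given the labels and all coins of earlier stages, $g$ is sound with
probability at least $7/8$.

For each $u\in[n]$, fix a pure policy $\mu^\star_u$ with the least loss on $[u]$. It is not
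random, since the adversary is oblivious. The following lemma collects the concentration
bounds, and is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
If $c_0$ is large enough, there is an event $\cE$ of probability at least $1-\delta/(2NT)$
on which the following holds in every stage. Here $g=(J,a)$ is any possible candidate,
$v\ge\min J$, and $d=v-\min J+1$.
\begin{enumerate}
\item[(E1)] $\hG_g(v)-k_a\le G_g(v)\le\hG_g(v)+k_a+2\sigma d$.
\item[(E2)] For every $u$, if $g$ is sound and $\mu^\star_u$ plays $a$ at $x$, then
$\sum_{t=\min J}^v(\ell_t(\pi_t^g)-\ell_t(\mu^\star_u))\le k_a+\sigma d$.
\item[(E3)] On every interval $I$, the loss of $b'$ exceeds that of any expert by at most
$\sigma|I|+\rho/((L+1)\bN)$.
\end{enumerate}
\end{lemma}

For the next three lemmas, fix a stage and a prefix $[u]$. Let $R$ and $R'$ be the regrets
of $b$ and $b'$ against $\mu^\star_u$ on $[u]$, and put
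\[
\Delta=R-R'+2\rho .
\]
Up to the tolerance, $\Delta$ is the progress made by the stage. We show in turn that
scores are turned into progress, that large regret produces large scores, and that
progress pays for exploration.

\begin{lemma}[scores give progress]\label{lem:collect}
On $\cE$, we have $\Delta\ge0$ and, for all dyadic lengths $\tau\le\tau'$,
\[
\sum_{I\subseteq[u]\ \mathrm{dyadic},\ |I|=\tau'}S_{\tau,I}\le2\Delta .
\]
\end{lemma}

\begin{proof}
The winner $g=(J,a)$ of $I$ reached its score in some round $v\in I$. It was running in
every round from $\min J$ to $v$, in at most $L$ successive slots. By (E1), its gain over
this period is at least $S_{\tau,I}-k_a$. The periods of different winners are disjoint.

Consider following each winner during its period, and the baseline in all other rounds of
$[u]$. With $j$ winners, this cuts $[u]$ into at most $1+(L+1)j$ intervals, each assigned
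to one expert. Applying (E3) to each interval gives
\[
R-R'\ge\sum_{\text{winners}}\big(S_{\tau,I}-k_a-\rho/\bN\big)-\sigma u-\rho .
\]
Each winner has $S_{\tau,I}\ge4k_a$ and $\rho/\bN\le k_a$, so its term is at least
$S_{\tau,I}/2$. Since $\sigma u\le\rho$, both claims follow.
\end{proof}

\begin{lemma}[one stage reduces the regret]\label{lem:progress}
Let $\cF$ be generated by all labels and all coins of earlier stages. There is an event,
determined by $\cF$ and the coins of this stage, that has probability at least $1/2$ given
$\cF$ and on whose intersection with $\cE$
\[
R'\le\Big(1-\frac1{48L^3}\Big)R+7\rho .
\]
\end{lemma}

\begin{proof}
Let $a$ be the action of $\mu^\star_u$ at $x$. Write $k=k_a$ and $\lambda=24Lk$, and define
\[
Y(v)=\sum_{t=1}^v\big(\ell_t(b_t)-\ell_t(\mu^\star_u)-3\sigma\big),\qquad
m=\lfloor Y(u)^+/\lambda\rfloor .
\]
The path $Y$ is $\cF$-measurable, and its increments are at most $1$. On $\cE$, (E1) and
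(E2) show that a sound candidate $g=(J,a)$ satisfies
\begin{equation}\label{eq:follow}
\hG_g(v)\ge Y(v)-Y(\min J-1)-2k .
\end{equation}

\emph{Step 1: there are many good trials for $a$.}
For $0\le i<m$, let $t_i$ be the last time in $\{0,\dots,u\}$ with $Y(t_i)\le i\lambda$.
Let $t'_i$ be the first later time with $Y(t'_i)\ge(i+\frac12)\lambda$. Then
\begin{equation}\label{eq:ladder}
Y>i\lambda-1\ \text{ on }[t_i,u],\qquad
Y\le(i+\tfrac12)\lambda+1\ \text{ on }[t_i,t'_i].
\end{equation}
In particular $t'_i\le t_{i+1}$, so the intervals $(t_i,t'_i]$ are disjoint and in order.
Each is a disjoint union of at most $2L$ dyadic intervals. On one of these, say $J_i$, the
path $Y$ rises by at least $\lambda/(4L)=6k$. Hence $|J_i|\ge k$, and $g_i=(J_i,a)$ is a
possible candidate.

Suppose that $\cE$ holds and $g_i$ is sound. From \eqref{eq:follow} and \eqref{eq:ladder}
we obtain
\begin{align*}
\hG_{g_i}(v)&>-\lambda/2-2-2k\ge-\lambda &&\text{for }\min J_i\le v\le u,\\
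\hG_{g_i}(\max J_i)&\ge4k,\\
\hG_{g_i}(\max J_{i'})&\ge(i'-i-\tfrac12)\lambda-2-2k\ge(i'-i)\lambda/4
&&\text{for }i<i'<m .
\end{align*}
So $g_i$ would be admitted and would not stop during $[u]$. Let $I\subseteq[u]$ be a dyadic
interval that contains $J_i$ and $j$ of the later intervals $J_{i'}$. At the end of $I$,
the score of $g_i$ is at least
\begin{equation}\label{eq:score}
\max(4k,\,j\lambda/4)\ge2k(j+1).
\end{equation}

\emph{Step 2: few of these trials would win.}
Partition $[u]$ into its maximal dyadic intervals, of which there are at most $L$. Say that
$i$ \emph{would win} if, after we replace the action drawn for $J_i$ by $a$, the candidate
$g_i$ wins the maximal interval containing $J_i$. Let $V$ be the number of such indices.

Given $\cF$, the event that $i$ would win is independent of the action actually drawn for
$J_i$. There are at most $L$ tournaments, and each has at most one winner per maximal
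interval. So at most $L^2$ indices both would win and actually draw $a$. Therefore
\[
p_a\,\E[V\mid\cF]\le L^2,\qquad\text{that is,}\qquad \E[V\mid\cF]\le L^2\rho/k .
\]
By Markov's inequality, $V\le4L^2\rho/k$ with conditional probability at least $3/4$. By
the same inequality, at least $m/2$ of the $g_i$ are sound with conditional probability at
least $3/4$. The event in the lemma is the intersection of these two. Its definition does
not involve $\cE$.

\emph{Step 3: the other trials meet strong rivals.}
Assume that this event and $\cE$ hold. A sound $g_i$ that would not win loses at some
dyadic $I\subseteq[u]$, in the tournament with $\tau=|J_i|$. Its rival is the winner of the
other half of $I$. Neither that rival nor its score depends on the draw for $J_i$. So the
rival also competes at $I$ in the real tournament, and its score is at most $S_{\tau,I}$.

By \eqref{eq:score}, at most $S_{\tau,I}/(2k)$ sound candidates $g_i$ can lose at
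$(\tau,I)$. We sum this using Lemma~\ref{lem:collect} for the at most $L^2$ pairs
$(\tau,\tau')$:
\[
\frac m2\le V+\sum_{\tau,I}\frac{S_{\tau,I}}{2k}\le\frac{L^2(4\rho+\Delta)}{k}.
\]
Finally, $m\ge(R-3\rho)/\lambda-1$ and $k\le\rho$. Hence $\Delta\ge R/(48L^3)-5\rho$, which
is the claim.
\end{proof}

The policy of the learner is a mixture over labels. Its regret against $\mu^\star_u$ is the
corresponding weighted sum. The \emph{cost} of a stage is the part of this sum that comes
from the stage's labels.

\begin{lemma}[progress pays for exploration]\label{lem:cost}
On $\cE$, the cost of the stage on $[u]$ is at most $qL^2(18R^++61\rho)$.
\end{lemma}

\begin{proof}
For a real candidate $g=(J,a)$, let $G^{\rm in}_g$ and $G^{\rm out}_g$ be its true gains
during $J$ and after $J$, over the rounds of $[u]$ in which it runs. The cost equals
\begin{equation}\label{eq:cost}
q\Big(16L^2R'+(1+L^2)R-\sum_g\big(w_gG^{\rm in}_g+G^{\rm out}_g\big)\Big).
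\end{equation}
In one round, $\hG_g$ falls by at most $1/r_t+\sigma\le2k_a$; see \eqref{eq:scales}. The
stopping rule and (E1) thus give $G_g(v)\ge-27Lk_a$ in every round where $g$ runs,
including its last.

It follows that $-w_gG^{\rm in}_g\le27L\sigma|J|$. The intervals of each length partition
$[n]$, so these terms add up to at most $27L^2\rho$.

Only candidates admitted by round $u$ can have $G^{\rm out}_g\ne0$. For such a candidate,
$S_{|J|,J}=\hG_g(\max J)\ge4k_a$, and (E1) gives
\[
-G^{\rm out}_g\le G^{\rm in}_g+27Lk_a
\le S_{|J|,J}+28Lk_a+2\sigma|J|\le8LS_{|J|,J}+2\sigma|J| .
\]
By Lemma~\ref{lem:collect}, these terms add up to at most $16L^2\Delta+2L\rho$. Substitute
both bounds and $\Delta=R-R'+2\rho$ in \eqref{eq:cost}. The terms in $R'$ cancel, and what
remains is at most $q((1+17L^2)R+61L^2\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:epoch}]
If $q_*<\bN/n$, the regret is at most $n\le\sqrt{\bN n/q_*}=O(L^3\sqrt{\bN n})$. Assume
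otherwise.

Fix $u$ and a group, and condition on the labels. Reveal the coins stage by stage. By the
Azuma--Hoeffding inequality, the event of Lemma~\ref{lem:progress} holds in at least $K/4$
stages of the group, except with probability $e^{-K/8}$. We have
$nLe^{-K/8}\le\delta/(2NT)$. So with probability at least $1-\delta/(NT)$, this is true for
all $u$ and all groups, and $\cE$ holds as well.

Now fix $u$ and consider a group with tolerance $\rho$. By Lemma~\ref{lem:collect}, every
stage has $(R')^+\le R^++2\rho$. At least $48L^4$ stages have
$(R')^+\le(1-1/(48L^3))R^++7\rho$. Since regret never exceeds $n$, the last output of the
group has regret at most
\[
ne^{-L}+7K\rho\le8K\rho .
\]
The preceding group has tolerance $\sqrt2\rho$. Hence every baseline in the present group
has regret at most $8\sqrt2K\rho+2K\rho\le14K\rho$. The same bound holds in the first
group, where $q<2\bN/n$ and so $\rho\ge n$.

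By Lemma~\ref{lem:cost}, a group costs $O(L^2K^2q\rho)$. Let $\rho_*$ be the tolerance at
rate $q_*$. The product $q\rho$ is proportional to $\sqrt q$, so all groups together cost
$O(L^2K^2q_*\rho_*)=O(K\rho_*)$. The remaining probability goes to the last output, whose
regret is at most $8K\rho_*$. Finally, $K\rho_*=O(CL^9\sqrt{\bN n})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A terminal pair satisfies \eqref{eq:hyp} with $C=1$. Suppose that all pairs of some depth
satisfy it with constant $C$, and let $x$ have that depth. We sum
Proposition~\ref{prop:epoch} over the epochs. With probability at least $1-\delta/N$, the
learner at $x$ has regret at most $C'\sqrt{N(x)u}$ for all $u\le T$, where $C'=O(CL^9)$.

Consider a pair $(x,a)$ one step higher. The environments alone determine which child $x'$
is reached, so each child's learner faces a fixed sequence. If $x'$ is reached $u_{x'}$
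times in $u$ rounds, the regret for the pair is at most
\[
\sum_{x'\in\mathcal C(x,a)}C'\sqrt{N(x')u_{x'}}\le C'\sqrt{N(x,a)u}.
\]
This holds for all $u$ with probability at least $1-\delta\ge15/16$, which is
\eqref{eq:hyp} with constant $C'$. The same argument applies to the initial information
sets and ends the induction after $H$ steps. The memory bound was shown in
Section~\ref{sec:space}.
\end{proof}

\section{Conclusion}

For a fixed horizon and an oblivious adversary, optimal regret in an imperfect information
game requires only the memory of one pure policy, up to polylogarithmic factors. This
includes adversarial bandits in polylogarithmic memory. In the worst case, an equilibrium
needs the product of the two players' policy sizes, and an adaptive opponent can force the
whole table to be stored. For the guarantee that it offers, \texttt{IXOMD} therefore uses
the right amount of space.

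The dependence on the horizon remains open. Theorem~\ref{thm:main} loses a polylogarithmic
factor per step. Theorem~\ref{thm:other}(a) avoids this loss in memory, but has a slower
rate. We do not know whether regret $\sqrt{NT}\operatorname{poly}(L)$ and memory
$W\operatorname{poly}(L)$ are possible together on deep binary trees. We have not optimized
the logarithmic exponents, and they are too large for practical use.

\appendix

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

We use the inequality of \citet{freedman1975} in the following form. Suppose that $d$
martingale differences are bounded by $2/r$ in absolute value and have conditional
variances at most $1/r$. Then, with probability $1-\delta'$, their sum is
$O(\sqrt{d\log(2/\delta')/r}+\log(2/\delta')/r)$ in absolute value.

There are $2^{O(L)}$ choices of stage, candidate, expert, prefix and interval. We take
$\delta'=2^{-\Theta(L)}$ small enough for a union bound over all of them. The filtration
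here runs over rounds. It contains the past coins of all possible candidates, and the
draws for trials that are about to begin.

\paragraph{Scales}
Let $g=(J,a)$ and $\tau=|J|\ge k_a$. Suppose that either $r=q$, or $r=qw_g$ and $d\le\tau$.
Then
\begin{equation}\label{eq:scales}
\kappa\sqrt{N_ad/r}\le k_a+\sigma d,\qquad \kappa N_a/r\le k_a .
\end{equation}
To see this, note that $k_a\sigma=\kappa^2N_a/q$ and $\sigma=\kappa\eta$. If $r=q$, the
left sides are $\sqrt{k_a\sigma d}$ and $\eta k_a$. If $r=qw_g<q$, then
$\kappa^2N_a/r=k_a^2/\tau$, and the left sides are $k_a\sqrt{d/\tau}$ and
$k_a^2/(\kappa\tau)$.

\paragraph{Proof of (E1)}
The $t$-th term of $\hG_g$ has conditional mean $\ell_t(b_t)-\ell_t(\pi^g_t)-\sigma$. Apply
Freedman's inequality separately to the baseline estimates, to the candidate's estimates in
$J$, and to its estimates after $J$. By \eqref{eq:scales},
\[
|\hG_g(v)+\sigma d-G_g(v)|=O(L/\kappa)\,(k_a+\sigma d).
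\]
For large $c_0$ this is at most $(k_a+\sigma d)/2$, which gives (E1).

\paragraph{Proof of (E2)}
Take one of the two learners of $g$, with training probability $r$, over its first $d'$
rounds. Let $D_t=\ell_t(\pi^g_t)-\ell_t(\mu^\star_u)$, which is determined before round
$t$. Let $\xi_t$ indicate that the learner is trained in round $t$. Freedman's inequality
gives $\sum_t\xi_t\le2rd'+O(L)$ and
\[
\sum_tD_t\le\frac1r\sum_t\xi_tD_t+O\big(\sqrt{d'L/r}+L/r\big).
\]
If $g$ is sound, then $\sum_t\xi_tD_t\le C\sqrt{N_a(2rd'+O(L))}$. By \eqref{eq:scales},
$\sum_tD_t\le O(CL/\kappa)(k_a+\sigma d')$. Adding the bounds for the two learners gives
(E2).

\paragraph{Proof of (E3)}
We follow the analysis of \citet{neu2015}. Let $r=16L^2q$, let $\ell_{t,i}$ be the loss of
expert $i$, and put $\widehat y_t=\I\{\text{master label at }t\}\,y_t/r$.

The inequality $z/(1+z/2)\le\log(1+z)$ for $z\ge0$ shows that the conditional mean of
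$\exp(2\eta r\tl_{t,i})$ is at most $1+2\eta r\ell_{t,i}$. By Markov's inequality for the
resulting supermartingale,
\begin{equation}\label{eq:ix}
\sum_{t\in I}(\tl_{t,i}-\ell_{t,i})\le O\big(L/(\eta r)\big)
\quad\text{for all $i$ and $I$.}
\end{equation}
Next, $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $rP_{t,j}\tl_{t,j}\le1$. The update therefore
satisfies
\[
\log\frac{P_{t+1,i}}{P_{t,i}}\ge\log\Big(1-\frac1n\Big)
+\eta r\Big(\langle P_t,\tl_t\rangle-\tl_{t,i}-\frac\eta2\sum_j\tl_{t,j}\Big).
\]
We have $\langle P_t,\tl_t\rangle=\widehat y_t-\eta\sum_j\tl_{t,j}$, and all weights are at
least $1/(n(L^2+1))$. Summing over $I$ gives
\[
\sum_{t\in I}(\widehat y_t-\tl_{t,i})
\le O\Big(\frac L{\eta r}\Big)+\frac{3\eta}2\sum_j\sum_{t\in I}\tl_{t,j}.
\]
The conditional mean of $\widehat y_t$ is $\ell_t(b'_t)$. Freedman's inequality and
\eqref{eq:ix} now yield
\[
\sum_{t\in I}\big(\ell_t(b'_t)-\ell_{t,i}\big)
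\le O\Big(L^2\eta|I|+\frac L{\eta q}\Big)
=O\Big(\frac{L^2}\kappa\,\sigma|I|+\frac L\kappa\cdot\frac\rho\bN\Big).
\]
This gives (E3) for large $c_0$. \qed

\paragraph{Finite precision}
All stored numbers have magnitude $2^{O(L)}$, and all weights are at least $2^{-O(L)}$. With
$O(L)$ bits, we can keep the total rounding error in each $\hG_g$ below $1/2$ and the
relative error in each weight update below $n^{-2}$. The slack in (E1) absorbs the first.
The second adds $O(1)$ to the sum of logarithms in the proof of (E3). Rounding the observed
losses to multiples of $1/T$ changes the regret by at most $1$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use a standard consequence of Fano's inequality. Let $\theta$ consist of $s$ independent
fair bits. Suppose that a uniformly chosen bit can be guessed from an $M$-bit state $Z$ with
error probability at most $1/4$. Then, with $h_2$ the binary entropy,
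\begin{equation}\label{eq:fano}
M\ge I(\theta;Z)\ge\sum_iI(\theta_i;Z)\ge s\,(1-h_2(1/4))\ge s/6 .
\end{equation}

\paragraph{Part (a)}
Some pure policy reaches $W$ information sets. The number that it reaches does not decrease
with depth, so it reaches $s\ge W/H$ information sets of depth $H$. At each of these, let a
fair bit choose which of the first two actions is correct. In each episode, the environment
picks one of the $s$ sets uniformly and leads toward it. The loss is $0$ if the player
arrives there and plays the correct action, and $1$ otherwise. One policy always has loss
$0$. If $M<s/6$, then \eqref{eq:fano} shows that the learner's expected loss exceeds $1/4$
in every episode. Some realization of these environments is the required adversary.

\paragraph{Part (b)}
The player picks a row $i\in[m]$, observes a uniform column $j\in[m]$, and names a bit. Let
$\theta$ be a uniformly random binary $m\times m$ matrix. Divide time into windows of
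$k=m/8$ episodes. The loss is $0$ if row $i$ is new in the current window and the bit equals
$\theta_{ij}$. Otherwise it is $1$. The policy that picks a uniform row and answers
correctly has loss at most $1/8$ in every episode.

Fix a window, and run the learner from a fixed memory state $z$ with its coins drawn in
advance. When it picks a new row, its $m$ possible answers are independent of that row of
$\theta$, given the past of the window. Let $F_z$ be the sum, over new rows, of the number
of correct possible answers minus $m/2$. Hoeffding's lemma gives
$\E e^{\gamma F_z}\le e^{\gamma^2km/8}$ for all $\gamma>0$. There are $2^M$ states, so
$\E\max_zF_z\le\sqrt{kmM/2}$.

This bound applies however the actual starting state depends on $\theta$. The expected
number of episodes with loss $0$ in the window is thus at most $k/2+\sqrt{kM/(2m)}$. For
$M\le m^2/64$, this is at most $3k/4$. Each window therefore adds at least $k/4-k/8$ to the
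expected regret.

\paragraph{Part (c)}
Let $m=W-1$ and $m'=W'-1$. The first player picks $i\in[m']$, observes a uniform $j\in[m]$,
and guesses a fair bit $\theta_{ij}$ that is fixed as part of the game. The second player's
first move has no effect. It then sees either $i$ or an independent uniform element of
$[m']$, each with probability $1/2$, and guesses which of the two it saw. The first player's
loss is
\[
\tfrac12\I\{\text{second player is right}\}+\tfrac12\I\{\text{first player is wrong}\}.
\]
Consider a policy whose row distribution is at total variation distance $\alpha$ from
uniform, and which errs with probability $\beta$. Its worst-case loss is
$1/4+\alpha/4+\beta/2$, and the value is $1/4$. On a uniform entry $(i,j)$, it errs with
probability at most $\alpha+\beta$. This is at most four times the exploitability gap. An
expected gap of at most $1/16$ therefore gives $M\ge mm'/6$ by \eqref{eq:fano}. \qed

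\section{Proof of Theorem~\ref{thm:other}}\label{app:other}

\paragraph{Part (a)}
Theorem~\ref{thm:main} gives a bandit algorithm with $O(L^8)$ bits and expected regret at
most $\Lambda\sqrt{Au}$ for all $u\le T$, where $1\le\Lambda=O(L^9)$. Put
$\beta=4\Lambda^2A/\varepsilon^2$. For each $x$ with $j$ steps left, we construct a learner
with expected regret at most $2j\varepsilon u+W(x)\beta^j$.

By induction and summation over children, each $a$-learner has expected regret at most
$2(j-1)\varepsilon u+W(x)\beta^{j-1}$. Divide the rounds at $x$ into blocks of length
$B=\lceil W(x)\beta^{j-1}/\varepsilon\rceil$. For each block, the bandit algorithm picks an
action $a$. A new $a$-learner plays the block and reports its average loss.

If we draw in advance the coins of all these possible learners, the bandit algorithm faces
an oblivious sequence. In each block, the learner for the best policy's action has expected
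regret at most $(2j-1)\varepsilon B$. Allowing for an incomplete last block, the total
expected regret is at most
\[
(2j-1)\varepsilon u+\Lambda\sqrt{ABu}+B
\le2j\varepsilon u+2\Lambda^2AB/\varepsilon\le2j\varepsilon u+W(x)\beta^j .
\]
Only one action is active at each information set. So at most $W$ bandit algorithms exist
at any time.

\paragraph{Part (b)}
We combine the method of \citet{freund1999} with the sampling argument of
\citet{lipton1994}. Let $\ell(\mu,\nu)$ be the first player's expected loss and $v$ the
value. Pure policies of the two players can be written with $s=O(W\log N)$ and
$s'=O(W'\log N')$ bits.

For $k=1,\dots,\lceil s/\varepsilon^2\rceil$, define a distribution on the first player's
pure policies by
\[
Q_k(\mu)\propto\exp\Big(-\varepsilon\sum_{i<k}\ell(\mu,\nu_i)\Big).
\]
Draw $O((s'+\log(s/(\varepsilon\delta)))/\varepsilon^2)$ independent policies from a
distribution within total variation distance $\varepsilon$ of $Q_k$. Compute a pure
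$\varepsilon$-best response $\nu_k$ to their average. Store $\nu_k$ and erase the sample.

By Hoeffding's inequality and a union bound over the second player's pure policies,
$\ell(Q_k,\nu_k)\ge v-O(\varepsilon)$ for all $k$, with probability $1-\delta/2$. The
average regret of exponential weights over these iterations is $O(\varepsilon)$. So the
uniform mixture of the $\nu_k$ guarantees $v-O(\varepsilon)$.

It remains to draw samples and compute responses in small space. The sum
$\sum_{i<k}\ell(\mu,\nu_i)$ has one term for each terminal pair that $\mu$ can reach, and
the term depends only on the pair. We estimate it by playing toward that pair against the
stored policies. Inverse polynomial accuracy takes polynomially many episodes and one
counter.

A single depth-first pass then draws a sample. Each subtree returns the logarithm of its
total weight and one sampled policy. The children of a pair are combined by multiplying
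weights and joining policies. The actions at an information set are combined by weighted
reservoir sampling. Errors of at most $1/(4W)$ per terminal pair change each probability by
a factor of at most $e^{\varepsilon/2}$. The pass holds $O(H)$ partial policies at a time. A
best response is found by the same pass on the other tree, with maxima in place of sampling.

The stored responses and the temporary sample each take $ss'/\varepsilon^2$ bits, up to
logarithmic factors. Exchanging the players and dividing $\varepsilon$ by a constant
completes the proof. \qed

\end{document}
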